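\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\nerr}{n_{\mathrm{e}}}
\newcommand{\nfalse}{n_{\mathrm{f}}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\Ppoly}{\mathrm{P/poly}}

\begin{document}

\title{Beyond Unit Lag, Feedforward Coding of\\ Sources with Memory Can Be Intractable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Martinian and Wornell showed that the rate-distortion function of a
memoryless source can be approached with low complexity when the decoder
sees the source with unit lag. We ask how far this extends to sources with
memory, taken to be sequences of independent frames whose next-sample
probabilities are available to the code. At unit lag, circuits of size
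polynomial in the instance size and $1/\epsilon$ come within $\epsilon$ of
the rate-distortion function. For each fixed lag $\Delta\ge2$ we construct
sources and distortion measures, with alphabets and frames of size
polynomial in $1/\epsilon$, for which this takes a decoder of size
$2^{\Omega(1/\epsilon)}$. The exponent is tight up to a factor of order
$\log(1/\epsilon)$. When the probabilities are computed by polynomial size
circuits, polynomial size codes always exist at lag $\Delta$ if and only if
$\PSPACE\subseteq\Ppoly$. The hard instances have target distortion zero,
and they need the same rate at lag $\Delta$ as at lag one.
\end{abstract}

\section{Introduction}

A receiver that acts on a compressed description of a signal often sees the
signal itself a little later. Martinian and Wornell \cite{MW} modeled this by
revealing each source sample to the decoder after a fixed lag $\Delta$. For a
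memoryless finite alphabet source such feedforward leaves the
rate-distortion function unchanged. They showed that at $\Delta=1$ it
nevertheless reduces lossy compression to linear complexity lossless
compression and shaping. They also proposed a wider study of rate, distortion
and complexity, and singled out source memory and other lags.

Neither looks like much of an obstacle. Arithmetic coding handles memory
whenever the distribution of the next sample can be computed, and a
memoryless source with lag $\Delta$ is just $\Delta$ interleaved sources with
unit lag. Our main result is that memory and lag together can rule out low
complexity, already at $\Delta=2$.

A variation on the quiz in \cite{MW} shows where the trouble starts. Alice is
asked twice in a row to name a point on a secret line. Bob, who knows the
line, writes one point on her cheat-sheet. If Alice is shown the line between
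the two questions, she can name any of its points the second time. If she is
shown it only afterwards, she must repeat herself or use a longer sheet. A
short sheet therefore commits her to her earlier choices. By chaining such
questions we can make her first choice matter at the end of a long quiz, and
make the right first choice very hard to compute.

The rates achievable with feedforward have been studied in some depth.
Weissman and Merhav \cite{WM} treated unit lag as a problem of competitive
prediction. Venkataramanan and Pradhan \cite{VP} gave a directed information
formula for general sources and lags, and Naiss and Permuter \cite{NP} gave a
Blahut--Arimoto algorithm for its finite block versions. Simeone and Permuter
\cite{SP} found single-letter formulas for hidden Markov models, and noted
that their argument for lossy coding stops at lag one. Low complexity codes
for memoryless sources appear in \cite{Pradhan,MW,Shayevitz}. We know of no
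published lower bound on the computation required at larger lags. The known
hardness results for compressing efficiently samplable sources \cite{GS,TVZ}
do not supply one: they concern lossless compression, which is easy for
every source considered here.

We measure complexity by the size of the circuits needed to come within
$\epsilon$ of the rate-distortion function. The source consists of
independent frames, and the circuits may contain gates that evaluate its
next-sample probabilities. At unit lag the method of \cite{MW} extends to
give polynomial size. For each fixed $\Delta\ge2$ we prove the following.
\begin{itemize}
\item On some instances with alphabets and frames of size polynomial in
$1/\epsilon$, the decoder needs size $2^{\Omega(1/\epsilon)}$, however
powerful the encoder is. Size $2^{O(\epsilon^{-1}\log(1/\epsilon))}$ suffices
for all instances of such size.
\item For every constant $c$ there are fixed alphabets and a fixed distortion
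measure for which the worst source needs a decoder of size at least
$\epsilon^{-c}$, for all small $\epsilon$.
\item For sources whose probabilities are computed by polynomial size
circuits, over alphabets of polynomial size, polynomial size codes always
exist if and only if every language in $\PSPACE$ has polynomial size
circuits.
\end{itemize}
The first two statements use no complexity assumption. On all of our hard
instances, a simple code with unit lag attains exactly the same optimal rate
and distortion. So, in the spirit of \cite{MW}, more timely side information
can save an exponential amount of computation while saving no rate.

The idea is to make the decoder act as the prover in the interactive proofs
of Lund, Fortnow, Karloff and Nisan \cite{LFKN}, Shamir \cite{Shamir} and Shen
\cite{Shen}. Games and proof systems are an established route to hardness in
stochastic optimization \cite{Papadimitriou,CFLS}. The difficulty here is that
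nobody can play the verifier, since the source ignores the decoder and the
distortion measure sees one sample at a time. The new step is to make the
rate constraint serve as the verifier's memory.

Section~\ref{sec:problem} sets up the problem. Sections~\ref{sec:ex1} and
\ref{sec:ex2} introduce the two parts of the construction through examples.
Section~\ref{sec:main} assembles them and proves the lower bounds, and
Section~\ref{sec:conclusion} lists some open questions. The upper bound, which
combines known methods, is proved in the appendix.

\section{Problem Description}
\label{sec:problem}

Logarithms are to base two, and $x_i^j$ denotes $(x_i,\ldots,x_j)$.

An instance is a tuple $(\mathcal X,\hat{\mathcal X},F,p,d)$. The source is a
sequence of independent \emph{frames}, each consisting of $F$ samples with an
arbitrary joint distribution $p$ on $\mathcal X^F$. The distortion measure is
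$d:\mathcal X\times\hat{\mathcal X}\to[0,1]$. The \emph{model} of the source
is the function that maps a proper prefix of a frame to the conditional
distribution of the next sample. It maps prefixes of probability zero to the
uniform distribution. An instance has \emph{size} $S$ if $|\mathcal X|$,
$|\hat{\mathcal X}|$ and $F$ are at most $S$, and the distortions and
conditional probabilities are rationals of at most $S$ bits. It is
\emph{explicit} if, in addition, a Boolean circuit of size at most $S$
computes the model.

A code with lag $\Delta$ has a block length $n$ divisible by $F$. Its encoder
maps $x_1^n$ to a message $m=f(x_1^n)\in\{1,\ldots,2^{nR}\}$. Its decoder
computes each $\hat x_i$ from $m$ and $x_1^{i-\Delta}$. The rate is $R$ and
the distortion is $\frac1n\sum_iE\,d(x_i,\hat x_i)$. Let $R_\Delta(D)$ be the
least limiting rate of a sequence of codes whose limiting distortion is at
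most $D$. We consider only $D\in[0,1]$ for which such a sequence exists, so
$R_\Delta(D)\le\log S$. For $0<\epsilon\le1/2$, a code is
\emph{$\epsilon$-optimal} at $D$ if its rate is at most
$R_\Delta(D)+\epsilon$ and its distortion is at most $D+\epsilon$.

Encoders and decoders are Boolean circuits that may also contain \emph{model
gates}, which evaluate the model. Size counts inputs, outputs, gates and
wires. The circuits may be tailored to the instance, and the effort of
designing them is free. Let $C_\Delta(D,\epsilon)$ be the least total size of
an $\epsilon$-optimal code. Repeating any fixed block code gives complexity
linear in the number of samples, so the quantity of interest is the
dependence on $S$ and $\epsilon$, as in work on the gap to capacity \cite{GX}.
The appendix shows that
\begin{equation}
\label{eq:upper}
C_\Delta(D,\epsilon)\le(S/\epsilon)^{O(1+(\Delta-1)/\epsilon)} .
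\end{equation}
This is polynomial at $\Delta=1$. We will show that the jump at $\Delta=2$
cannot be avoided.

Our converses first run the decoder on a fixed message, chosen without
looking at the source. We then return to the message actually sent as
follows. For any real random variables $Y_m$ indexed by the messages,
Jensen's inequality gives
\begin{equation}
\label{eq:softmax}
E\,Y_{f(x_1^n)}\le\log E\,2^{Y_{f(x_1^n)}}\le\log\sum_mE\,2^{Y_m}.
\end{equation}

\section{Example: A Repeated Question}
\label{sec:ex1}

Let $\FF$ be the field with $q$ elements, and let $u:\FF\to\FF$ be a uniformly
random affine function. Suppose $u$ appears in two consecutive samples. For
each of them the decoder must name a pair $(\theta,c)$ with $u(\theta)=c$. It
can do so with $\log q$ bits: the two parties agree on $\theta$, the encoder
sends $u(\theta)$, and the decoder names the same pair twice.

Now suppose the decoder wants to use $\theta$ the first time and
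$\theta'\ne\theta$ the second. With unit lag this is free, because it has seen
$u$ in between. With lag two, a fixed message determines both pairs before
$u$ is seen. Both are correct with probability $q^{-2}$, so $2\log q$ bits
are needed.

Thus $\theta$ behaves like a register that the decoder can set freely but
must pay to change. We call $u$ a \emph{link} and $\theta$ the decoder's
\emph{claim}. If each sample holds one link shared with its predecessor and
one shared with its successor, a claim can be carried through a whole frame.

\section{Example: One Round of a Proof}
\label{sec:ex2}

Next we let the claim evolve. A \emph{cubic} will mean a polynomial over
$\FF$ of degree at most three. Suppose that a decoder holding the claim
$\theta$ must name a cubic $g$ with $g(0)=\theta$. The source then draws a
random nonzero $t$, and the claim becomes $g(t)$. Finally the source demands
that the claim equal $g^*(t)$, where $g^*$ is a cubic built into the model.

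If $\theta=g^*(0)$, the decoder takes $g=g^*$ and meets the demand for free.
Otherwise $g\ne g^*$, and the two agree for at most three values of $t$. The
message must then either depend on $t$ or pay for a change of claim. So the
decoder saves rate by knowing $g^*(0)$, although the source never displays
the value of $g^*$ at zero. It can find this value by asking the model for
four other values. If each of those is hidden behind another round, and so on
for $L$ rounds, it needs $4^L$ values.

\section{Sources with Memory \& Lag Two or More}
\label{sec:main}

We now combine the examples. Throughout this section $\Delta\ge2$ is fixed,
$q\ge11$ is prime, and $L\ge2$ and $N\ge0$ are integers.

\subsection{Labeled Trees and Their Sources}

A \emph{rule} is one of the following maps from cubics to $\FF$, where
$r\in\FF$:
\begin{gather*}
g\mapsto r,\qquad g\mapsto g(r),\qquad g\mapsto(1-r)g(0)+rg(1),\\
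g\mapsto g(0)g(1),\qquad g\mapsto1-(1-g(0))(1-g(1)).
\end{gather*}
A source letter is a tuple $(\phi,\tau,u,v)$ consisting of a rule, a field
element and two affine functions. A reconstruction letter is a tuple
$(g,c,c')$ consisting of a cubic and two field elements. Both alphabets have
at most $4q^6$ letters. The distortion measure is
\begin{equation}
\label{eq:dist}
d\big((\phi,\tau,u,v),(g,c,c')\big)=
\begin{cases}
0&\text{if }u(\phi(g))=c\text{ and }v(g(\tau))=c',\\
1&\text{otherwise.}
\end{cases}
\end{equation}
We call $\phi(g)$ the incoming claim and $g(\tau)$ the outgoing claim.

A \emph{node} of depth $j\le L$ is a tuple $\nu=(z,t_1,\ldots,t_j)$ with
$z\in\FF^N$ and each $t_i\in\FF\setminus\{0\}$. The nodes form one tree for
each root $z$. A \emph{labeling} gives every node a label $\ell(\nu)\in\FF$,
and gives every node of depth less than $L$ a rule $\phi_\nu$ and a cubic
$g_\nu$, such that
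\begin{equation}
\label{eq:label}
\ell(\nu)=\phi_\nu(g_\nu),\qquad \ell(\nu,t)=g_\nu(t)\quad(t\ne0).
\end{equation}

Each labeling defines a source. Put $W=\Delta L$. To generate a frame, draw a
root $z$, nonzero \emph{coins} $t_1,\ldots,t_L$, and links $u_1,\ldots,u_W$,
all uniform and independent. Put $\nu_j=(z,t_1,\ldots,t_j)$ and
$u_0=u_{W+1}=0$. The frame begins with a header, made of the $N$ letters
$(0,z_i,0,0)$ followed by $\Delta-1$ letters $(0,0,0,0)$. We number the
remaining samples $i=1,\ldots,W+1$ and set
\[
x_i=(\phi_i,\tau_i,u_{i-1},u_i).
\]
For $j=1,\ldots,L$, \emph{round} $j$ consists of the samples with
$(j-1)\Delta<i\le j\Delta$. The first two components are as follows.
\begin{center}
\begin{tabular}{l|l|l}
sample & $\phi_i$ & $\tau_i$\\ \hline
first sample of round $j$ & $\phi_{\nu_{j-1}}$ & $t_j$\\
other samples of round $j$ & $g\mapsto g(t_j)$ & $t_j$\\
sample $W+1$ & $g\mapsto\ell(\nu_L)$ & $0$
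\end{tabular}
\end{center}
The frame length is $F=N+\Delta(L+1)$. Note that the source depends on the
labeling only through its rules and the labels of its leaves.

\subsection{Encoders and Decoders}

Let $R^*=(W/F)\log q$, which is one field element per link.

\begin{prop}
\label{prop:rate}
For every labeling, $R_1(0)=R_\Delta(0)=R^*$. With unit lag, a code of size
polynomial in $q$ and $F$ has rate $R^*$ and distortion zero.
\end{prop}

\begin{proof}
Both of the codes below work on one frame. They send field elements
$c_1,\ldots,c_W$, set $c_0=c_{W+1}=0$, and output $(0,0,0)$ during the header.

With lag $\Delta$, send $c_i=u_i(\ell(\nu_j))$ for $i$ in round $j$. By the
start of round $j$ the decoder has seen $\nu_{j-1}$. It outputs
$(g_{\nu_{j-1}},c_{i-1},c_i)$ during that round, and $(0,c_W,0)$ for the last
sample. By \eqref{eq:dist} and \eqref{eq:label} there is no distortion. Hence
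$R_1(0)\le R_\Delta(0)\le R^*$.

With unit lag, send $c_i=u_i(0)$ and output $(0,u_{i-1}(\phi_i(0)),c_i)$. The
decoder knows $u_{i-1}$ from the previous sample. The rule $\phi_i$ is
determined by the earlier samples, so it can be read from the model. Again
there is no distortion.

For the converse, run a unit lag decoder on a fixed message, and let $\nerr$
count the samples with distortion one. For $i\le W$, the link $u_i$ is
independent of the past and of $\tau_i$. Given the past, sample $i$ therefore
has distortion zero with probability at most $1/q$. It follows that
$E\,2^{-\lambda\nerr}\le(1/q+2^{-\lambda})^{Wn/F}$ for every $\lambda>0$. By
\eqref{eq:softmax}, a code with rate $R$ and distortion $D$ satisfies
$R+\lambda D\ge-(W/F)\log(1/q+2^{-\lambda})$. Let $D\to0$ and then
$\lambda\to\infty$.
\end{proof}

The code with lag $\Delta$ uses the labels of interior nodes. We show next
that every nearly optimal code must compute the root labels.

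\subsection{Rate-Distortion Analysis}

Write the decoder's outputs in a frame as $\hat x_i=(g_i,c_i,c_i')$, and its
incoming and outgoing claims as $\alpha_i=\phi_i(g_i)$ and
$\omega_i=g_i(\tau_i)$. Call the frame \emph{false} if $\alpha_1\ne\ell(z)$.
In a block of $n$ samples, let $\nfalse$ count the false frames, and let
$\nerr$ count the samples with distortion one. Define
\[
\pi=\frac3{q-1},\qquad a_j=1-\Big(1-\frac1q\Big)(1-\pi)^{L-j},\qquad
\mu=\log\frac1{a_0}.
\]
Then $a_j\ge1/q$ and $a_{j-1}=\pi+(1-\pi)a_j$. The number $\mu$ will be the
price, in bits, of a false frame. For $q\ge11$ and $L\ge2$ we have
$a_0\le1/q+L\pi\le4L/q$ and $-\log(1-\pi)\le3(\log e)/(q-4)\le7/q$. Since
$\mu\ge1-a_0$, this gives
\begin{equation}
\label{eq:mu}
\mu\ge\log\frac q{4L},\qquad \mu\ge\frac12\,2^{-7L/q}.
\end{equation}
Given $\epsilon$, we also put $\lambda=2\log(q^2/\epsilon)$ and
$\kappa=5F\epsilon\log(q/\epsilon)$, so that
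\begin{equation}
\label{eq:kappa}
F\,[\epsilon+\lambda\epsilon+\log(1+\epsilon)]\le\kappa .
\end{equation}

\begin{lemma}
\label{lem:fixed}
For every labeling, every decoder with lag $\Delta$ and every fixed message,
\[
E\,2^{\mu\nfalse-\lambda\nerr}\le2^{-nR^*}(1+\epsilon)^n .
\]
\end{lemma}

\begin{proof}
Reveal the frames in order. Within a frame reveal $z$ first. Then, for each
round, reveal its coin followed by its links one at a time. We attach a
nonnegative factor to each coin and link, and bound its conditional mean
given everything revealed earlier. Let $\psi_j(\theta)$ equal $1$ if
$\theta=\ell(\nu_j)$ and $a_j$ otherwise.

\emph{Coins.} Let $i$ be the first sample of round $j$. Attach to $t_j$ the
factor
\[
\psi_j(\omega_i)/\psi_{j-1}(\alpha_i).
\]
Both $g_i$ and $\alpha_i$ are determined before $t_j$ is revealed. If
$\alpha_i=\ell(\nu_{j-1})$, the factor is at most one. Otherwise
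$g_i\ne g_{\nu_{j-1}}$ by \eqref{eq:label}. Distinct cubics agree in at most
three points, so $\omega_i=\ell(\nu_j)$ with probability at most $\pi$. The
conditional mean is then at most $[\pi+(1-\pi)a_j]/a_{j-1}=1$.

\emph{Links.} Let $i$ be any sample of round $j$. Put $\chi_i=0$ if
$u_i(\omega_i)=c_i'$ and $u_i(\alpha_{i+1})=c_{i+1}$, and $\chi_i=1$ otherwise.
With $\eta=2^{-\lambda/2}=\epsilon/q^2$, attach to $u_i$ the factor
\[
q\,\eta^{\chi_i}\,\psi_j(\alpha_{i+1})/\psi_j(\omega_i).
\]
Because $\Delta\ge2$, both $\hat x_i$ and $\hat x_{i+1}$ depend only on samples
before $x_i$. Also $\tau_i$ and $\phi_{i+1}$ are functions of $\nu_j$. Hence
$\omega_i$, $c_i'$, $\alpha_{i+1}$ and $c_{i+1}$ are all determined before
$u_i$ is revealed. If $\alpha_{i+1}=\omega_i$, then $\chi_i=0$ with probability
at most $1/q$, and the conditional mean is at most
$q(1/q+\eta)\le1+\epsilon$. If $\alpha_{i+1}\ne\omega_i$, then $\chi_i=0$ with
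probability $q^{-2}$, and the ratio of the $\psi_j$ is at most $q$. The
conditional mean is then at most $q^2(q^{-2}+\eta)=1+\epsilon$.

The product of all the factors in the block thus has mean at most
$(1+\epsilon)^n$. Within a frame, $\alpha_i=\omega_i$ for every sample of a
round but the first, and $\alpha_{W+1}=\ell(\nu_L)$. The factors of a frame
therefore telescope to $q^W\eta^{\sum_i\chi_i}/\psi_0(\alpha_1)$. Each link
with $\chi_i=1$ causes distortion in one of its two samples, and each sample
holds at most two links. So the block has at most $2\nerr$ such links, and
the product is at least $2^{nR^*-\lambda\nerr+\mu\nfalse}$.
\end{proof}

\begin{lemma}
\label{lem:false}
If a code with lag $\Delta$ is $\epsilon$-optimal at distortion zero, its
expected fraction of false frames is at most $\kappa/\mu$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:softmax} and Lemma~\ref{lem:fixed}. For the message actually
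sent we get
$\mu E\nfalse-\lambda E\nerr\le n[R-R^*+\log(1+\epsilon)]$. Now use
$E\nerr\le n\epsilon$, $R-R^*\le\epsilon$ and \eqref{eq:kappa}.
\end{proof}

\subsection{Complexity Analysis}

It remains to choose labelings whose root labels are hard to find. We first
hide the root by repeated use of Shamir's secret sharing \cite{Secret}, as
Mossel and Peres \cite{MP} did for broadcasting on trees. To handle circuits
tailored to the source, we use the multi-instance argument from the study of
computation with advice (see, e.g., \cite{CGLQ}).

\begin{thrm}
\label{thm:gates}
Fix $\Delta\ge2$, and consider codes with lag $\Delta$ that are
$\epsilon$-optimal at distortion zero, with no restriction on the encoder.
\begin{enumerate}
\item[(a)] For all sufficiently small $\epsilon$, there is an instance of size
$O(\epsilon^{-12})$ on which every such code has a decoder of size at least
$2^{1/(200\Delta\epsilon)}$.
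\item[(b)] Fix a prime $q\ge11$, and with it the alphabets and the distortion
measure \eqref{eq:dist}. For all sufficiently small $\epsilon$, there is a
source with $F=O(\log(1/\epsilon))$ on which every such code has a decoder of
size at least $\epsilon^{-q/17}$.
\end{enumerate}
\end{thrm}

\begin{proof}
Take $N=0$, so that there is one tree, and let every $\phi_\nu$ be
$g\mapsto g(0)$. Choose the labeling at random from the top down. The root
label is uniform, and each $g_\nu$ is drawn uniformly and independently from
the cubics with $g_\nu(0)=\ell(\nu)$.

\emph{The root is hidden.} We claim that for a node at height $h$, the labels
of any fixed set of fewer than $4^h$ leaves below it are jointly independent
of its own label. This is trivial for $h=0$. For $h>0$, call a child heavy if
at least $4^{h-1}$ of these leaves lie below it. At most three children are
heavy. Given the labels of the children, their subtrees are independent. By
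induction, the joint distribution of the chosen leaves then depends only on
the labels of the heavy children. These are values of $g_\nu$ at no more than
three nonzero points, so they are independent of $g_\nu(0)$. This proves the
claim.

The same holds for a procedure that inspects fewer than $4^L$ leaves
adaptively. Each possible transcript is the event that a fixed set of leaves
has fixed labels, so its probability does not depend on the root label.

\emph{One decoder.} Put $T=2^{L/2}$ and $k=\lfloor2^{3L/2}/4\rfloor$. Fix a
decoder circuit of size at most $T$, together with its block length $n\le T$
and its number of messages $2^{nR}\le2^T$. Let
\[
\Xi=\sum_mE\,2^{-\lambda\nerr(m)},
\]
where the mean is over the source. Thus $\Xi$ is a function of the labeling.

Run the decoder on $k$ consecutive blocks with fixed messages
$m_1,\ldots,m_k$. This is a decoder with lag $\Delta$ and a fixed message on
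$kn$ samples, so Lemma~\ref{lem:fixed} applies to it for every labeling. Given
the coins and links, generating a frame inspects one leaf, and evaluating a
model gate inspects at most one. The whole run therefore inspects at most
$2kT<4^L$ leaves. The coins, links and inspected labels determine $\nerr$ and
every claim $\alpha_1$, but they leave the root label uniform. The conditional
mean of $\nfalse$ is thus $(1-1/q)kn/F\ge\frac{10}{11}kn/F$.

Average Lemma~\ref{lem:fixed} over the labeling, and apply Jensen's inequality
to $2^{\mu\nfalse}$ under this conditioning. With the mean now over both the
labeling and the source, we get
\[
E\,2^{-\lambda\nerr}\le
\Big[2^{-R^*-\frac{10}{11}\mu/F}(1+\epsilon)\Big]^{kn}.
\]
The blocks are independent given the labeling. Summing over
$m_1,\ldots,m_k$ therefore gives $E\,\Xi^k\le\Xi_0^k$, where
\[
\log\Xi_0=n\Big[R-R^*+\log(1+\epsilon)-\frac{10\mu}{11F}\Big].
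\]

\emph{All decoders.} By Markov's inequality, $\Xi>2^{\mu/4}\Xi_0$ with
probability at most $2^{-k\mu/4}$. By \eqref{eq:mu},
$k\mu=\Omega(2^{(3/2-7/11)L})$. There are only
$2^{O(T\log T)}=2^{O(L2^{L/2})}$ choices of decoder. So once $L$ exceeds an
absolute constant, some labeling has $\Xi\le2^{\mu/4}\Xi_0$ for all of them.
Fix such a labeling.

Suppose one of these decoders, with any encoder, is $\epsilon$-optimal. Then
\eqref{eq:softmax} gives $-\lambda n\epsilon\le\log\Xi\le\mu/4+\log\Xi_0$.
Using $n\ge F$ and \eqref{eq:kappa}, we obtain
$(\frac{10}{11}-\frac14)\mu\le\kappa$. Consequently, whenever
$\mu\ge2\kappa$, every $\epsilon$-optimal code has a decoder larger than
$2^{L/2}$.

\emph{Parameters.} Note that $F\le2\Delta L$. For (a), take a prime
$q\in[\epsilon^{-2},2\epsilon^{-2}]$ and
$L=\lfloor1/(80\Delta\epsilon)\rfloor$. The first bound in \eqref{eq:mu} gives
$\mu\ge\log(1/\epsilon)$. Since $\log(q/\epsilon)\le4\log(1/\epsilon)$, we have
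$2\kappa\le80\Delta L\epsilon\log(1/\epsilon)\le\mu$.

For (b), take $L=\lfloor(q/8)\log(1/\epsilon)\rfloor$. The second bound in
\eqref{eq:mu} gives $\mu\ge\epsilon^{7/8}/2$, while
$\kappa=O(\epsilon\log^2(1/\epsilon))$. So $\mu\ge2\kappa$ for small $\epsilon$.
In both cases $2^{L/2}$ exceeds the stated bound once $\epsilon$ is small.
\end{proof}

Theorem~\ref{thm:gates} treats the model as a black box. We now show that a
short description of the model does not remove the difficulty. The labeling
comes from Shen's arithmetization \cite{Shen}. Its use to obtain a function
that is hard on random inputs follows Trevisan and Vadhan \cite{TV}.

\begin{thrm}
\label{thm:pspace}
Fix $\Delta\ge2$. The following are equivalent.
\begin{enumerate}
\item[(i)] There is a constant $c$ such that
$C_\Delta(D,\epsilon)\le(S/\epsilon)^c$ for all explicit instances of size $S$
and all $D$ and $\epsilon$.
\item[(ii)] $\PSPACE\subseteq\Ppoly$, that is, every language decidable in
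polynomial space has polynomial size circuits.
\end{enumerate}
Moreover, (ii) already follows from the case $D=0$ of (i).
\end{thrm}

\begin{proof}
Assume (ii). By Proposition~\ref{prop:upper} in the appendix, each output bit
of an $\epsilon$-optimal encoder or decoder is computed by one fixed
polynomial space algorithm, given the instance and polynomially many further
bits. Replacing that algorithm by circuits and fixing these inputs gives (i).

Assume (i) at $D=0$. Fix a language in $\PSPACE$ and an input length $N\ge2$.
By the proof that quantified Boolean formulas are $\PSPACE$-complete
\cite{SM}, membership of $z\in\{0,1\}^N$ is expressed by a quantified formula
of polynomial size with free variables $z_1,\ldots,z_N$. After adding
innermost existential variables, we may assume that its quantifier-free part
is a conjunction of clauses. We may also assume that each variable occurs at
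most three times: replace its occurrences by new innermost existential
copies, and join the variable and its copies in a cycle of implications.

Write a negated variable $v$ as $1-v$, and replace a clause with literals
$l_1,\ldots,l_s$ by $1-\prod_i(1-l_i)$. The product $P$ of the clauses has
degree at most three in each variable. Now apply operations of three kinds,
each acting on one variable $v$:
\begin{align*}
\text{linearize:}\quad&P\mapsto(1-v)P|_{v=0}+vP|_{v=1},\\
\text{eliminate }\forall v:\quad&P\mapsto P|_{v=0}\,P|_{v=1},\\
\text{eliminate }\exists v:\quad&P\mapsto1-(1-P|_{v=0})(1-P|_{v=1}).
\end{align*}
Linearize every variable, eliminate the innermost quantifier, and repeat.
Finish by linearizing $z_1,\ldots,z_N$. This takes $L$ operations, where
$N\le L\le N^{O(1)}$. Number the polynomials backwards, so that $P_L$ is the
initial one and $P_{j-1}$ arises from $P_j$ by an operation on a variable
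$v_j$. Each $P_j$ has degree at most three in each variable. The final
polynomial $P_0(z)$ is multilinear, and on $\{0,1\}^N$ it is the indicator of
the language.

Choose a prime $q\in[8L,16L]$. A node $\nu_j=(z,t_1,\ldots,t_j)$ assigns values
to the variables of $P_j$: start from $z$, then set $v_1=t_1,\ldots,v_j=t_j$
in turn, overwriting any earlier values. Let $\ell(\nu_j)$ be the resulting
value of $P_j$. Let $g_{\nu_{j-1}}$ be $P_j$ regarded as a polynomial in $v_j$,
with its other variables assigned by $\nu_{j-1}$. Let $\phi_{\nu_{j-1}}$ be the
rule matching the operation on $v_j$. For a linearization, its parameter $r$
is the value of $v_j$ at $\nu_{j-1}$. Then \eqref{eq:label} holds. The rules
and the leaf labels can be computed in polynomial time, so the instance is
explicit, with size $N^{O(1)}$.

By \eqref{eq:mu}, $\mu\ge1$. Choose $\epsilon=N^{-O(1)}$ so that
$\kappa\le1/(3N+3)$, and take the code provided by (i), replacing its model
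gates by circuits. By Lemma~\ref{lem:false} and averaging, we can select one
frame and fix all the randomness in the block except that frame's root $z$,
so that the frame is false for at most a fraction $1/(3N+3)$ of the
$z\in\FF^N$. Given $z$, build the block, run the encoder and decoder, and
output the claim $\alpha_1$ of the selected frame. This is a polynomial size
circuit that computes $P_0(z)$ for all but that fraction of $z$.

Finally we correct its errors as in \cite{BF}. Given any $z$, draw $w$
uniformly from $\FF^N$ and run the circuit on $z+sw$ for $s=1,\ldots,N+1$. Each
of these points is uniform, so all the answers are correct with probability
at least $2/3$. Since $P_0(z+sw)$ has degree at most $N$ in $s$, interpolation
then gives $P_0(z)$. A majority vote over $O(N)$ trials errs with probability
below $2^{-N}$. Hence one choice of the random directions works for every
$z\in\{0,1\}^N$, which proves (ii).
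\end{proof}

Combining Theorem~\ref{thm:gates}(a) with \eqref{eq:upper} determines the worst
case complexity up to a logarithmic factor in the exponent.

\begin{corol}
Fix $c>12$, and consider the largest value of $C_\Delta(D,\epsilon)$ over all
instances of size $\epsilon^{-c}$ and all $D$. As $\epsilon\to0$, it is at most
polynomial in $1/\epsilon$ for $\Delta=1$. For each fixed $\Delta\ge2$ it lies
between $2^{\Omega(1/\epsilon)}$ and $2^{O(\epsilon^{-1}\log(1/\epsilon))}$.
\end{corol}

\section{Concluding Remarks}
\label{sec:conclusion}

With unit lag feedforward, a source model that suffices for efficient
lossless compression also suffices for efficient lossy compression. We have
shown that no such general reduction exists at any larger fixed lag. A decoder
that must answer twice before it is corrected acquires commitments, and
choosing them well can be as hard as any polynomial space computation.

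These are worst case results. The distortion measure was designed for the
purpose, and the superpolynomial bounds use alphabets that grow with
$1/\epsilon$. We do not know whether a fixed alphabet and a fixed lag always
permit complexity polynomial in $S/\epsilon$. Theorem~\ref{thm:gates}(b) shows
that the degree of such a polynomial would have to grow as a power of the
alphabet size. It is also open whether a similar separation between lags one
and two occurs for Hamming distortion.

\appendix
\section{An Upper Bound at Every Lag}

The code below is the backward encoder of \cite{MW}, written in the integer
form used for bits-back coding with asymmetric numeral systems
\cite{Duda,TBB}. Its test channels come from the iteration of \cite{NP},
analyzed by Arimoto's telescoping argument \cite{Arimoto}.

\begin{prop}
\label{prop:upper}
The bound \eqref{eq:upper} holds for every instance of size $S$ and every
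$\Delta\ge1$. For explicit instances there is also an $\epsilon$-optimal code
whose encoder and decoder are computed by a fixed algorithm in space
polynomial in $S$, $\Delta$ and $1/\epsilon$, given the instance and
polynomially many further bits.
\end{prop}

\begin{proof}
Let $\delta$ be a power of two in $(\epsilon/12,\epsilon/6]$. Cut the source into
\emph{segments} of $B=1+(\Delta-1)/\delta$ samples. Fix a slope $\lambda$ that is a
multiple of $\delta$ between $0$ and $\lceil1+\log S\rceil/\delta$.

Consider one segment and condition on everything before it. Write $x$ for the
segment, $p(x)$ for its conditional distribution, $y$ for its reconstruction,
and $d(x,y)$ for its total distortion. A \emph{kernel} is a product
$Q(y\|x)=\prod_{i=1}^BQ(y_i|y_1^{i-1},x_1^{i-\Delta})$ of conditional
distributions. Define
\[
Z_Q(x)=\sum_yQ(y\|x)2^{-\lambda d(x,y)},\qquad J(Q)=-E\log Z_Q(x),\qquad
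J^*=\min_QJ(Q).
\]

\emph{A converse.} Take any code, repeated if necessary so that $FB$ divides
its length. Given the past, each message determines a strategy for the
segment, that is, a choice of each $y_i$ as a function of $x_1^{i-\Delta}$.
Mixing these strategies according to the conditional distribution of $m$ gives
a kernel $Q$. The log-sum inequality shows that, given the past,
$I(m;x)+\lambda E\,d(x,y)\ge J(Q)\ge J^*$. Sum over segments using the chain
rule. If $\bar J$ is the mean of $J^*/B$ over the past and over the segments in
a period of $FB$ samples, then
\begin{equation}
\label{eq:Jbar}
\bar J\le R_\Delta(D)+\lambda D .
\end{equation}

\emph{Finding a kernel.} Let $V_Q(y|x)=Q(y\|x)2^{-\lambda d(x,y)}/Z_Q(x)$. Start
from the uniform kernel $Q_0$. Let the factors of $Q_{k+1}$ be the conditional
distributions of $y_i$ given $(y_1^{i-1},x_1^{i-\Delta})$ under $pV_{Q_k}$, taken
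uniform where undefined. This is alternating minimization of
$E[\log(V/Q)+\lambda d]$, so $J(Q_k)$ does not increase.

Let $Q^*$ attain $J^*$, and let $E^*$ denote the mean under $pV_{Q^*}$. By the
chain rule, $pV_{Q_k}/Q_{k+1}$ is a product of conditional distributions of
$x_i$ given $(x_1^{i-1},y_1^{\min(B,i+\Delta-1)})$. Its product with $Q^*$ is
therefore a probability distribution. The divergence of $pV_{Q^*}$ from that
distribution is nonnegative, which gives
\[
E^*\log\frac{Q_{k+1}}{Q_k}\ge
E^*\log\frac{V_{Q_k}}{Q_k}-E^*\log\frac{V_{Q^*}}{Q^*}=J(Q_k)-J^*.
\]
The left sides sum to at most $B\log S$. Hence $J(Q_k)\le J^*+\delta B$ at
$k=\lceil(\log S)/\delta\rceil$. Round the factors of this kernel to multiples of
$1/K$, with $K=O(S/\delta)$, so that none shrinks by more than a factor of
$2^\delta$. The resulting kernel $Q$ has $J(Q)\le J^*+2\delta B$.

An index $\sigma\in\{0,\ldots,K^B-1\}$ now specifies a strategy: its $i$th digit
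in base $K$ selects $y_i$ by inverting the distribution function of the $i$th
factor of $Q$. A uniform $\sigma$ reproduces $Q$. Let $d(x,\sigma)$ be the
distortion of this strategy. The numbers
$K^{-B}2^{-\lambda d(x,\sigma)}/Z_Q(x)$ sum to one, and each is at least
$K^{-B}2^{-\lambda B}$. For a suitable integer $G=O(K^B2^{\lambda B}/\delta)$,
rounding $G$ times their cumulative sums splits $\{0,\ldots,G-1\}$ into nonempty
intervals, one for each $\sigma$, whose lengths $w(\sigma)$ satisfy
\begin{equation}
\label{eq:iota}
\iota(\sigma):=\log\frac{K^Bw(\sigma)}G\le
-\lambda d(x,\sigma)-\log Z_Q(x)+\delta .
\end{equation}

\emph{The code.} Give each segment $b$ an independent uniform offset
$\rho_b\in\{0,\ldots,G-1\}$, known to both parties. The encoder goes through
the segments backwards, starting from the integer zero. Given $s_{b+1}$, it
writes $s_{b+1}=Ga+r$ with $0\le r<G$. It finds the index $\sigma_b$ whose
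interval contains $(r+\rho_b)\bmod G$, and the position $o<w(\sigma_b)$ within
that interval. It then sets
\[
s_b=K^B\big(w(\sigma_b)a+o\big)+\sigma_b .
\]
The message is $s_1$.

The decoder reads $\sigma_b=s_b\bmod K^B$ and follows that strategy. Once it has
seen all of segment $b$, it knows the intervals and can invert the encoder's
step to obtain $s_{b+1}$. This happens in time for the $\Delta$th sample of the
next segment. It outputs arbitrary letters for the first $\Delta-1$ samples,
which adds at most $\delta$ to the distortion.

Because of the offsets, the $\sigma_b$ are conditionally independent given the
source, with distributions $w/G$. Let $R_\lambda$ and $D_\lambda$ be the means per
sample of $\iota(\sigma_b)$ and $d(x,\sigma_b)$. Then $0\le R_\lambda\le\log K$,
since the conditional mean of $\iota$ is a divergence from the uniform
distribution. By \eqref{eq:Jbar} and \eqref{eq:iota},
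\begin{equation}
\label{eq:slope}
R_\lambda+\lambda D_\lambda\le R_\Delta(D)+\lambda D+3\delta .
\end{equation}
Also $s_b\le2^{\iota(\sigma_b)}(s_{b+1}+G)$, so
$s_1\le G\sum_b2^{\iota(\sigma_1)+\cdots+\iota(\sigma_b)}$. The periods of $FB$
samples are i.i.d., and $|\iota|\le\log(K^BG)$. By Kolmogorov's maximal
inequality, there is a block length $n$, polynomial in $S$, $\Delta$ and
$1/\epsilon$ and common to all our slopes, for which
$s_1+1\le2^{n(R_\lambda+\delta)}$ with probability at least $1-\delta$. When this
fails, send zero. Fixing the offsets suitably gives a deterministic code with
rate at most $R_\lambda+\delta$ and distortion at most $D_\lambda+2\delta$.

\emph{Choosing the slope.} By \eqref{eq:slope}, the largest slope has
$D_\lambda\le D+\delta$. Let $\lambda$ be the smallest slope with this property.
If $\lambda=0$, its code is $\epsilon$-optimal. Otherwise the points $(R',D')$
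for the slopes $\lambda-\delta$ and $\lambda$ both satisfy
$R'+\lambda D'\le R_\Delta(D)+\lambda D+4\delta$. Their mixture with
$D'=D+\delta$ therefore has $R'\le R_\Delta(D)+4\delta$. Time-sharing
polynomially many blocks of the two codes approximates this mixture within
$\delta$ in each coordinate. The result has rate at most $R_\Delta(D)+6\delta$ and
distortion at most $D+4\delta$.

\emph{Cost.} The iteration uses only sums, products and ratios of nonnegative
numbers. An error of $\xi$ in the logarithms of the factors of $Q_k$ causes an
error of at most $4B\xi$ in those of $Q_{k+1}$. Floating point numbers with
polynomially many bits therefore suffice, and both parties use the same
rounded values. The integers $s_b$ also have polynomially many bits.
Tabulating all $x$, $y$ and $\sigma$ for each segment gives circuits of size
$(S/\epsilon)^{O(B)}$, which is \eqref{eq:upper}. Alternatively, each sum can be
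evaluated term by term, recomputing earlier iterates whenever they are
needed. This recursion has polynomial depth, so it runs in polynomial space.
The further bits specify the parameters, slopes, message lengths, offsets
and time-sharing proportions.
\end{proof}

\end{document}
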